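# Resolving the Scale and Strength of Sorting in Sparse Spatial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatial network is sorted when its popular nodes gather in particular places. Papamichalis and Ruane showed that a few motif counts estimate the amplitude of sorting, with error of order $n^{-1/4}$ at independence. We ask what the entire adjacency matrix reveals, and the answer has three parts. First, below the percolation threshold the graph has a sharp resolution limit. Two sorting patterns with the same distribution of values are indistinguishable in total variation if they vary only over lengths much larger than $n^{1/4}$ interpoint spacings. A macroscopic wavelength is therefore invisible in dimensions $d\le3$, and can be tested consistently exactly when $d\ge5$. Second, throughout that phase no procedure improves on the amplitude rate $n^{-1/4}$. Third, above the threshold the detection boundary drops to $n^{-1/2}$, the rate available when positions and popularities are observed. One test attains both boundaries. It rests on an exact determinantal identity among degrees and codegrees, and it is valid in finite samples without estimating any nuisance parameter.

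## 1. Introduction

A sorting pattern has a strength and a scale. The active users of a location-based service may be concentrated mildly or strongly, and on certain streets or in one half of a city. Papamichalis and Ruane (2025) model sorting in a sparse random-connection graph by a copula with amplitude $b$ and frequency $m$. They prove that mean degree, transitivity and assortativity identify $b^2$ on a certified parameter region. At independence their moment estimator of $b$ has error of order $n^{-1/4}$, against $n^{-1/2}$ for an observer of the latent variables. Their limiting moments do not involve $m$ at all.

Those results concern particular summaries, and they leave two questions about the graph itself. Does the adjacency matrix record the scale of sorting? Is the loss from $n^{-1/2}$ to $n^{-1/4}$ the price of using motif counts, or of not seeing the positions?

Earlier work does not settle either question. Latent distances and densities have been recovered from unweighted graphs of diverging degree (Hashimoto et al., 2015; Arias-Castro et al., 2021). Tests for the presence of geometry concern growing dimension (Bubeck et al., 2016). Percolation plays a role in community recovery at bounded degree, but there the positions are observed (Abbe et al., 2021; Bernard and Lachièze-Rey, 2026). The closest result is that of Dubin, Gorski and Michelen (2026), who show that the giant component of a supercritical geometric graph converges to the underlying manifold and so distinguishes fixed manifolds. That theorem does not address shrinking alternatives or the subcritical phase.

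This paper answers both questions. Two orders of magnitude explain the subcritical answer. A pattern of amplitude $b$ moves the mean of a motif count by order $nb^2$, because the linear terms cancel over space. Changing its wave number $k$ moves the mean by order $nk^2$. Against fluctuations of order $\sqrt n$, both effects appear at $n^{-1/4}$. The difficulty is to show that no other feature of the graph does better, although it contains components of unboundedly many types that constrain one another's locations.

We make three contributions. First, we prove the resolution limit $k\asymp n^{-1/4}$ for arbitrary smooth patterns, up to the percolation threshold and without logarithmic loss (Theorem 1). This makes four the critical dimension for macroscopic patterns. Second, we prove that the amplitude rate of Papamichalis and Ruane is optimal among all procedures below the threshold, which includes every parameter value in dimension one. Third, we prove that it is suboptimal everywhere above the threshold, and construct a test that attains $n^{-1/2}$ there (Theorem 2).

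Several ingredients are borrowed. The rate $n^{-1/4}$ is familiar from mixtures and shuffled independent samples (Chen, 1995; Han and Niles-Weed, 2024), and square-gradient expansions from Cahn and Hilliard (1958). Our lower bounds use the cluster expansion of Kotecký and Preiss (1986) and the extraction of independent summands from isolated regions, as in Penrose and Peres (2011). The test uses a moment restriction free of individual effects, in the spirit of Bonhomme (2012). Its percolation input adapts the sprinkling argument of Grimmett and Marstrand (1990), which Faggionato and Hartarsky (2025) and Penrose (2025) developed for random-connection models.

Section 2 defines the model, Sections 3 and 4 state the results, and Section 5 discusses their scope. The Supplement contains the complete proofs.

## 2. Model and percolation threshold

We measure distance in interpoint spacings, so the nodes live on the torus $\Lambda_n=\mathbb R^d/n^{1/d}\mathbb Z^d$ of volume $n$. Put
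$$a(v)=\sqrt3(2v-1),\qquad h_t(v)=1+t\,a(v),\qquad v\in[0,1],\quad t\in I=(-1/\sqrt3,1/\sqrt3).$$
A *sorting field* is a measurable map $\theta:\Lambda_n\to I$. The pairs $(X_i,V_i)_{i\le n}$ are independent, with $X_i$ uniform and the popularity mark $V_i$ of conditional density $h_{\theta(X_i)}$. Given these, edges are independent with probabilities
$$q(V_i,V_j)\,\mathbf 1\{|X_i-X_j|\le\eta\},\qquad q(v,w)=1-e^{-\lambda vw}.$$
Write $\mathsf P_\theta$ for the law of the adjacency matrix. The parameters $d,\lambda,\eta$ are fixed as $n\to\infty$. The hard-range submodels of Papamichalis and Ruane have $d\in\{1,2\}$ and
$$\theta=b\phi_m,\qquad \phi_m(x)=\sqrt2\cos(2\pi m\cdot x/n^{1/d}),\qquad 0\le b<1/\sqrt6,\quad m\in\mathbb Z^d\setminus\{0\}.$$
The wave number of $\phi_m$ is $k(m)=2\pi|m|/n^{1/d}$.

Let $\eta_c(t)$ be the critical range for an infinite component when the nodes form a unit-intensity Poisson process on $\mathbb R^d$ with mark density $h_t$. It is infinite for $d=1$, and positive and finite for $d\ge2$. It is nonincreasing in $t$, because $h_t$ increases stochastically and $q$ is increasing.

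Let $f:\mathbb R^d/\mathbb Z^d\to I$ be Lipschitz. A sequence of $C^4$ fields $\theta_n$ has *profile* $f$ if $\theta_n$ and $f$ have the same distribution under uniform arguments. It has *wave number at most* $k_n$ if $\|\nabla^j\theta_n\|_\infty=O(k_n^j)$ for $1\le j\le4$. All harmonics of a given amplitude share a profile.

## 3. The resolution limit and the critical dimension

**Theorem 1 (Resolution limit).**

(i) *Let $\theta_n,\theta_n'$ have profile $f$ and wave number at most $k_n$, and let $\eta<\eta_c(\max f)$. If $k_n=o(n^{-1/4})$, then $\mathrm{TV}(\mathsf P_{\theta_n},\mathsf P_{\theta_n'})\to0$. If $k_n=O(n^{-1/4})$, the two sequences of laws are mutually contiguous.*

(ii) *Fix $b>0$ and any $\eta$. Let $k(m_n),k(m_n')\to0$, and put $\Delta_n=\sqrt n\,|k(m_n)^2-k(m_n')^2|$. Then $\mathrm{TV}(\mathsf P_{b\phi_{m_n}},\mathsf P_{b\phi_{m_n'}})$ tends to one if $\Delta_n\to\infty$, and has positive lower limit if $\Delta_n$ does.*

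(iii) *If $\eta>\eta_c(0)$, then for fixed $b>0$ and $m$,*
$$\lim_{|m'|\to\infty}\ \liminf_{n\to\infty}\ \mathrm{TV}(\mathsf P_{b\phi_m},\mathsf P_{b\phi_{m'}})=1.$$

A fixed frequency has wave number of order $n^{-1/d}$, so parts (i) and (ii) give the following.

**Corollary (Critical dimension).** *Fix $b>0$, $|m|\ne|m'|$ and $\eta<\eta_c(\sqrt2\,b)$. Then $\mathrm{TV}(\mathsf P_{b\phi_m},\mathsf P_{b\phi_{m'}})$ tends to zero if $d\le3$, is eventually bounded away from zero and one if $d=4$, and tends to one if $d\ge5$.*

Papamichalis and Ruane propose estimating the harmonic energy profile as an extension of their method. In their one-dimensional model, part (i) shows that doubling every frequency changes the graph law by $o(1)$. The frequencies that carry the energy therefore cannot be estimated consistently. Part (iii) shows that in dimensions two and three this obstruction depends on subcriticality.

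The proof of (i) regards the law of the graph as an element of a convolution algebra whose product is disjoint union. After a Fourier transform in the counts of small components, the law has a logarithm, and
$$\log(\text{law})=\int_{\Lambda_n}\{p(\theta)+|\nabla\theta|^2u(\theta)\}\,dx+O(nk_n^4)+o(1).$$
The first term describes a disjoint union of independent homogeneous graphs and depends only on the profile. The second is reproduced by a change of measure on that union, whose variance is $O(nk_n^4)$ (Sections S1 and S2).

## 4. The detection boundary at independence

**Theorem 2 (Detection boundary).** *Fix $m$, and let $0\le b_n<1/\sqrt6$.*

(i) *If $\eta<\eta_c(0)$ and $n^{1/4}b_n\to0$, then $\mathrm{TV}(\mathsf P_{b_n\phi_m},\mathsf P_0)\to0$. The same holds for every $\eta$ if $n^{1/2}b_n\to0$.*

(ii) *Given $\alpha\in(0,1)$ and $\bar\eta$, there is a test, depending only on the graph and on $(d,\alpha,\bar\eta)$, whose size under $\mathsf P_0$ is at most $\alpha$ for all $\lambda>0$, $\eta\le\bar\eta$ and $n>(8\bar\eta)^d$. Its power against $\mathsf P_{b_n\phi_m}$ tends to one if $n^{1/4}b_n\to\infty$.*

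(iii) *If $\eta_c(0)<\eta\le\bar\eta$, the power of the same test tends to one whenever $n^{1/2}b_n\to\infty$.*

Above the threshold, a large ball in the graph metric contains a positive fraction of the nodes, all from one part of space. The linear effect of sorting does not cancel over such a ball. However, the ball is selected through the edges, so it favors popular nodes, and this bias must be removed to precision $n^{-1/2}$.

We remove it exactly. For marks $u_1,\dots,u_6$, define the normalized degrees and codegrees
$$g_i=\int_0^1 q(u_i,v)h_t(v)\,dv,\qquad g_{ij}=\int_0^1 q(u_i,v)q(u_j,v)h_t(v)\,dv.$$
At $t=0$ they satisfy
$$\frac{g_i-g_{ij}}{\lambda u_i}+\frac{g_j-g_{ij}}{\lambda u_j}=1-(g_i+g_j)+g_ig_j.\tag{1}$$
Eliminating the unknown coefficients gives a homogeneous determinant that vanishes at independence for all marks, yet responds to sorting at first order. We estimate it around each node of the ball by subgraph counts in a held-out set of nodes. Under the null these estimates are centered however the ball was selected (Sections S3–S5).

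Part (iii) bears on the planar region certified by Papamichalis and Ruane. Keeping the nodes with $V_i\ge\frac12$ and comparing bond with site percolation shows that $\eta>\eta_c(0)$ when $\frac12\pi\eta^2(1-e^{-\lambda/4})$ exceeds the critical mean degree of the planar geometric graph, numerically $4.512$. At the planar counterpart of their central design, $\lambda=3$ and $\pi\eta^2=18$, this quantity is $4.75$.

## 5. Discussion

Below the percolation threshold, motif counts are rate-optimal for both the strength and the scale of sorting. Above it, the graph detects sorting at the same rate as the latent data.

The results have three main limitations. They do not give the detection boundary at $\eta=\eta_c(0)$. Theorem 1(i) requires the whole field to be subcritical, and Theorem 1(iii) separates only widely different frequencies. Finally, identity (1) uses the uniform marginal and the exponential link, and the test counts motifs with sixteen or more vertices. It establishes the attainable rate, but its constants are too large for practical use.

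Natural extensions are the behavior at criticality and an exact description of the frequencies that remain equivalent when a giant component exists.

# Supplementary Material

Sections S1 and S2 prove the impossibility results. Sections S3–S5 prove the positive results and can be read independently. Constants $c,C$ do not depend on $n$ and may change from line to line. We write "negl" for a term that is $O(n^{-j})$ for every $j$.

## S1. Component counts below the threshold

Fix a compact interval $\mathcal I\subset I$, possibly a point, with $\eta<\eta_c(\max\mathcal I)$. Fix $\rho>1$ with $\rho^{1/d}\eta<\eta_c(\max\mathcal I)$.

**Poisson version.** On a cubic torus, replace the sample by a Poisson process of intensity $\rho h_{\theta(x)}(v)\,dx\,dv$. Record the graph as $\mathbf G=(G_H)$, where $G_H$ counts the components isomorphic to $H$. On $\Lambda_n$ there are at least $n$ points with probability $1-o(1)$. The graph induced on $n$ of them, drawn at random, then has law $\mathsf P_\theta$. This drawing uses only $\mathbf G$, so it suffices to prove closeness and contiguity for the laws of $\mathbf G$.

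**Component tails.** Consider a stationary marked random-connection model with connection function $\varphi$ and mark law $\mathbb Q$. Chebunin and Last (2025, Theorems 1.1 and 1.2) prove that if
$$\operatorname*{ess\,sup}_v\int\Bigl(\int\varphi(x,v,w)\,dx\Bigr)^2\mathbb Q(dw)<\infty,$$
then below the critical intensity the cluster size has an exponential moment, uniformly in almost every root mark. The inner integral is bounded here. For $d=1$ the conclusion is elementary, since an empty interval of length $\eta$ disconnects the line. Monotone coupling of marks and the Mecke formula give, for all $\mathcal I$-valued fields,
$$\mathbb P(\text{a given unit cube meets a component with more than }j\text{ vertices})\le Ce^{-cj}.\tag{S1}$$
This event is determined within distance $j\eta$ of the cube, so (S1) also holds on tori of side at least $Cj$.

Write $\nabla_H\varphi(\mathbf G)=\varphi(\mathbf G+e_H)-\varphi(\mathbf G)$, where $e_H$ is a coordinate vector.

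**Lemma S1.1 (Switches).** *Consider a torus of large volume $N$ and a field with values in a fixed compact subset of $I$. Let $H,H'$ be connected graphs with at most $j$ vertices, and let $|\varphi|\le1$. Then*
$$|\mathbb E\nabla_H\varphi(\mathbf G)|\le e^{Cj^2}N^{-1/2},\qquad |\mathbb E\nabla_H\nabla_{H'}\varphi(\mathbf G)|\le e^{Cj^2}N^{-1}.$$
*Both bounds hold conditionally on the configuration in two balls of radius $N^{1/d}/10$.*

*Proof.* Place $cN$ disjoint balls of radius $2\eta$ outside the conditioned region. Each is empty with probability at least $\pi_0=e^{-Cj^2}$. With probability at least $\pi_0$, its points all lie within $\eta/2$ of its center, have marks in $[\frac12,1]$, and induce a copy of $H$. That copy is then a component. Shrink both events to probability exactly $\pi_0$, and call the ball a *switch* if one of them occurs.

Given the set of switches and the configuration outside them, $\mathbf G$ is a fixed vector plus $\mathrm{Bin}(S,\frac12)e_H$, where $S\sim\mathrm{Bin}(cN,2\pi_0)$ counts the switches. A unit shift changes $\mathrm{Bin}(S,\frac12)$ by $O((S+1)^{-1/2})$ in total variation, and $\mathbb E(S+1)^{-1/2}\le(2\pi_0cN)^{-1/2}$. This proves the first bound. For the second, use half of the balls for $H$ and half for $H'$. ∎

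**A partial Fourier transform.** For a constant $K$ chosen below, call a connected graph *small* if it has at most $K$ vertices, and *large* otherwise. Let $M$ be the number of small isomorphism types.

Let $\mathcal A$ be the commutative Banach algebra $\ell^1$ of the finite multisets $\mathbf m$ of large types, under convolution. Its norm is $\|\cdot\|$, and $[\mathbf m]$ denotes a point mass. The *mass* $\sum_{\mathbf m}z(\mathbf m)$ is multiplicative in $z\in\mathcal A$. We also use the stronger algebra norm
$$\|z\|_*=\sum_{\mathbf m}|z(\mathbf m)|e^{r_0|\mathbf m|},$$
where $|\mathbf m|$ is the total number of vertices and $r_0>0$ is chosen below.

For $s\in\mathbb C^M$, give a small component of type $H$ the weight $e^{is_H}$ and a large one the weight $[H]$. Let $Y$ be the product of all component weights, and put
$$Z(\theta)=Z(\theta;s)=\mathbb E_\theta Y=\mathbb E_0\Bigl[Y\prod_ih_{\theta(X_i)}(V_i)\Bigr].$$
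The last expression defines $Z$ for complex fields. For a real field, the switches for a small type $H$ give $\|Z\|\le\mathbb E|\cos(s_H/2)|^S$. Choosing $H$ to maximize $|s_H|$ yields
$$\|Z(\theta;s)\|\le e^{-cN|s|^2},\qquad s\in[-\pi,\pi]^M.\tag{S2}$$

Tile the torus by cubic *blocks* of side $L\in[(K+1)\eta,2(K+1)\eta]$. Two blocks are adjacent if they touch.

**Lemma S1.2 (A local logarithm).** *There are $K$ and $r_0$ such that, for $|s|\le r_0$ and complex fields $\theta$ uniformly within $r_0$ of an $\mathcal I$-valued field,*
$$Z(\theta)=e^{\Psi(\theta)},\qquad\Psi(\theta)=\sum_A\Phi_A(\theta),\qquad\sum_{A\ni B}e^{|A|}\sup_{s,\theta}\|\Phi_A\|_*\le1\quad\text{for every block }B.$$
*Here $A$ ranges over connected sets of blocks. Each $\Phi_A$ is analytic in $(s,\theta)$, depends only on $\theta|_A$, and has mass zero at $s=0$. The family is covariant under symmetries of the tiling, and $\Phi_A$ is the same in all tori of side at least $3L|A|$.*

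*Proof.* **Factorization.** Root each component at its vertex of largest mark, and let $Y_B$ be the product of the weights of the components rooted in $B$. For a set $U$ of blocks, let $U'$ consist of $U$ and all blocks met by large components that meet $U$. Let $\mathcal D(U)$ consist of $U'$ and its neighbors. For a connected set $\gamma$ of blocks, put
$$W_\gamma=\sum_{\varnothing\ne U\subseteq\gamma}\mathbf 1\{\mathcal D(U)=\gamma\}\prod_{B\in U}(Y_B-1).$$
The $\eta$-neighborhood of every component meeting $U$ lies in $\mathcal D(U)$. Hence $W_\gamma$ is determined by the configuration in $\gamma$.

Expand $Y=\prod_B\{1+(Y_B-1)\}$ and split each $\mathcal D(U)$ into its connected parts. Independence gives
$$Z=\sum_{\{\gamma_i\}}\prod_iw_{\gamma_i},\qquad w_\gamma=\mathbb E_0\Bigl[W_\gamma\prod_{X_i\in\gamma}h_{\theta(X_i)}(V_i)\Bigr],$$
where the sum is over families of pairwise non-touching connected sets.

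**Small weights.** Let $\nu_B$ count the points in $B$. Call $B$ *bad* if it meets a large component. Put $\xi_B=1$ if $B$ is bad, and $\xi_B=\min(1,r_0\nu_B)$ otherwise. Then $\xi_B$ is determined by $B$ and its neighbors. By (S1), under any $\mathcal I$-valued field,
$$\mathbb E\xi_B\le\beta:=CK^de^{-cK}+\rho r_0L^d.$$
Moreover $\|Y_B-1\|_*\le2\xi_Be^{r_0m_B}$, where $m_B$ is the total size of the components rooted in $B$.

If $\mathcal D(U)=\gamma$, then the blocks of $U'\setminus U$ are bad, $|U'|\ge3^{-d}|\gamma|$, and $\sum_{B\in U}m_B\le\nu_\gamma$. Therefore
$$\|W_\gamma\|_*\le4^{|\gamma|}e^{r_0\nu_\gamma}\sum_{U'\subseteq\gamma,\ |U'|\ge3^{-d}|\gamma|}\ \prod_{B\in U'}\xi_B.$$
Each $U'$ contains at least $5^{-d}|U'|$ blocks with disjoint neighborhoods, and their variables $\xi_B$ are independent. Changing measure to the nearby $\mathcal I$-valued field costs a factor at most $e^{Cr_0\nu_\gamma}$. For small $r_0$, Cauchy–Schwarz gives
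$$\|w_\gamma\|_*\le16^{|\gamma|}\beta^{|\gamma|/(2\cdot15^d)}.$$
Choosing $K$ large and then $r_0$ small makes this at most $\epsilon^{|\gamma|}$, for any prescribed $\epsilon>0$.

**Convergence.** For small $\epsilon=\epsilon(d)$, the sum of $\epsilon^{|\gamma'|}e^{2|\gamma'|}$ over all $\gamma'$ touching $\gamma$ is at most $|\gamma|$. This is the criterion of Kotecký and Preiss (1986); see also Friedli and Velenik (2017, Theorem 5.4). It implies that the Mayer series for $\log Z$ converges absolutely. It also bounds by one the sum of the absolute values of the terms involving a given block, each multiplied by $e^{\sum|\gamma_i|}$.

The relation between $Z$ and this series is an identity of power series with a convergent scalar majorant. It therefore holds in any commutative Banach algebra. Let $\Phi_A$ collect the terms with $\bigcup\gamma_i=A$. The remaining properties are inherited from the $w_\gamma$. In particular, $Y_B-1$ has mass zero at $s=0$. ∎

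## S2. Reduction to homogeneous graphs

We treat two cases together. Each has a small parameter $\delta$ and a kernel $\varrho$.

- **Case A.** The field $\theta=\theta_n$ has profile $f$ and wave number at most $k_n=O(n^{-1/4})$. Put $\mathcal I=[\min f,\max f]$, $\delta=k_n^2$ and $\varrho(x,z)=-|x-z|^2/(4d)$.
- **Case B.** The field is $\theta=b_n\phi_m$ with $b_n=o(n^{-1/4})$. Put $\mathcal I=\{0\}$, $\delta=b_n^2$ and $\varrho(x,z)=\frac12\cos\{2\pi m\cdot(x-z)/n^{1/d}\}$.

Choose $L$ so that $n^{1/d}/L$ is an even integer. Let $\sum^*_A$ denote $L^{-d}$ times the sum over translation classes of finite connected sets of blocks in $\mathbb R^d$. For $t\in\mathcal I$, viewed as a constant field, define
$$p(t)=\sum\nolimits_A^*\Phi_A(t),\qquad u(t)=\sum\nolimits_A^*D^2\Phi_A(t)[\varrho].$$
The second derivative in the field is a bilinear form, and it acts on the finite-rank kernel $\varrho$ by linearity. Cauchy's estimates and Lemma S1.2 bound $p$, $u$ and their derivatives in $t$. The algebra estimates in the next two lemmas hold in $\|\cdot\|_*$, uniformly in $|s|\le r_0$.

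**Lemma S2.1 (Second-order expansion).** *On $\Lambda_n$, up to an error $O(n\delta^2)+o(1)$,*
$$\Psi(\theta)=\begin{cases}\int_{\Lambda_n}\{p(\theta)+|\nabla\theta|^2u(\theta)\}\,dy&\text{in Case A},\\ n\,p(0)+n\delta\,u(0)&\text{in Case B}.\end{cases}$$

*Proof.* The element $Z(\theta(y+\cdot))$ does not depend on $y$. Differentiating $Z=e^\Psi$ shows that $\Psi(\theta(y+\cdot))$ does not either. Averaging over $y$ gives
$$\Psi(\theta)=\sum\nolimits_A^*\chi_A(1)+\mathrm{negl},\qquad\chi_A(\tau)=\int_{\Lambda_n}\Phi_A\bigl(x\mapsto\theta(y+\tau x)\bigr)\,dy.$$

In Case B, a half-period shift makes $\chi_A(1)$ even in $b_n$. Its quadratic term is $nb_n^2D^2\Phi_A(0)[\varrho]$, because the average of $\phi_m(y+x)\phi_m(y+z)$ is $2\varrho(x,z)$. Cauchy's estimates bound the summed remainder by $Cnb_n^4$.

In Case A, take each representative $A$ to contain the origin. The chain rule gives
$$\|\chi_A^{(4)}\|_*\le Cn|A|^4k_n^4\sup\|\Phi_A\|_*.$$
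Since $\chi_{-A}(\tau)=\chi_A(-\tau)$, the odd Taylor terms cancel in the sum over $A$. With $l_y(x)=x\cdot\nabla\theta(y)$,
$$\chi_A''(0)=\int\bigl\{D\Phi_A(\theta(y))[x^{\mathsf T}\nabla^2\theta(y)x]+D^2\Phi_A(\theta(y))[l_y,l_y]\bigr\}\,dy.$$
Integration by parts in $y$ turns the first term into $-D^2\Phi_A(\theta(y))[l_y^2,1]$. Hence
$$\tfrac12\chi_A''(0)=-\tfrac14\int D^2\Phi_A(\theta(y))\bigl[\{(x-z)\cdot\nabla\theta(y)\}^2\bigr]\,dy.$$
After summing over $A$, cubic symmetry allows us to replace the kernel by $|\nabla\theta(y)|^2|x-z|^2/d$. ∎

**A score for the second-order term.** Consider a smaller cubic torus of volume $N\asymp n^{1/(10d)}$, tiled by the same blocks and carrying a constant field $t\in\mathcal I$. Call two blocks *near* if their distance is at most $\log^2n$. Let $\tilde\varrho$ equal $\varrho$ on near pairs of blocks and a constant elsewhere, chosen so that $\iint\tilde\varrho=0$. This constant has modulus at most $N^{-1+o(1)}$. Put
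$$F=\sum_{i\ne j}\tilde\varrho(X_i,X_j)\frac{a(V_i)a(V_j)}{h_t(V_i)h_t(V_j)},\qquad\bar F=\mathbb E[F\mid\mathbf G].$$

**Lemma S2.2 (The graph sees a bounded part of the score).** *On this torus, uniformly in $t$,*
$$Z(t)=e^{Np(t)+\mathrm{negl}},\qquad\mathbb E[\bar FY]=\{Nu(t)+\mathrm{negl}\}Z(t).\tag{S3}$$
*Moreover $\mathbb E\bar F=0$, $\|\bar F\|_{L^4}\le N^{1/2+o(1)}$ and $\|\bar F\|_{L^2}\le C\sqrt N$.*

The variance of $F$ itself exceeds $N$ by a power of $\log n$. The last bound is what removes logarithms from both theorems.

*Proof.* **The identities.** The first follows from Lemma S1.2. For the second, differentiating the likelihood twice gives
$$\mathbb E[FY]=D^2Z(t)[\tilde\varrho]=\{D^2\Psi+D\Psi\otimes D\Psi\}[\tilde\varrho]\,Z(t).$$
By translation invariance, $D\Psi(t)[g]=N^{-1}(\int g)\,D\Psi(t)[1]$. The product term therefore vanishes, since $\iint\tilde\varrho=0$. Also $\tilde\varrho=\varrho$ on $A\times A$ unless $|A|\ge c\log^2n$, and such sets contribute negligibly. This proves (S3).

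**Elementary moments.** Given the positions, the variables $a(V_i)/h_t(V_i)$ are bounded, centered and independent. Write $F=\sum F_{BB'}$ according to the blocks containing the two points. The pairs that are not near contribute at most $N^{o(1)}$ in $L^4$. The near terms are centered and have polylogarithmic moments and range of dependence. Splitting them into polylogarithmically many independent families gives $\|F\|_{L^4}\le N^{1/2+o(1)}$.

**Resampling.** Take an independent copy of the point process, with independent edge variables for all pairs in the union. For near blocks $B,B'$ at distance $r$, put
$$j(r)=\bigl\lfloor\min\{r/(4\eta)-1,(\log n)^{1/3}\}\bigr\rfloor,$$
and suppose $j=j(r)\ge1$. For $\sigma\subseteq\{B,B'\}$, a superscript $\sigma$ means that the copy is used in the blocks of $\sigma$. Define
$$\Delta=\sum_\sigma(-1)^{|\sigma|}F_{BB'}^\sigma.$$
The fresh mark factors are centered, so $\mathbb E[\Delta\mid\mathbf G]=\mathbb E[F_{BB'}\mid\mathbf G]$.

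Let $\mathcal E$ be the event that, in all four configurations, every component within distance $\eta$ of $B\cup B'$ has at most $j$ vertices. It is determined within distance $r/4$ of $B\cup B'$, and $\mathbb P(\mathcal E^c)\le Ce^{-cj}$ by (S1). Exchanging the two copies in one block preserves $\mathcal E$ and reverses the sign of $\Delta$. Thus $\Delta\mathbf 1_{\mathcal E}$ and $\Delta\mathbf 1_{\mathcal E^c}$ are centered.

Let $F'$ be the sum of all $\Delta\mathbf 1_{\mathcal E^c}$ and of the terms $F_{BB'}$ with $j(r)<1$. Let $F''$ be the sum of all $\Delta\mathbf 1_{\mathcal E}$. It remains to bound their conditional expectations in $L^2$.

**The exceptional part.** Fix the offset between $B$ and $B'$. Each corresponding term of $F'$ has second moment at most $C(1+r)^4e^{-cj(r)}$, and is independent of all but $C(1+r)^d$ others. Hence
$$\|F'\|_{L^2}\le C\sqrt N\sum_{\text{near offsets}}(1+r)^{2+d/2}e^{-cj(r)}\le C\sqrt N.$$
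The last step holds because $e^{-c(\log n)^{1/3}}$ decays faster than every power of $\log n$.

**The regular part.** On $\mathcal E$, resampling $B$ changes only components that stay away from $B'$, and conversely. Hence there are integer vectors $\mathbf h,\mathbf h'$ such that the four graphs are
$$\mathbf G,\quad\mathbf G+\mathbf h,\quad\mathbf G+\mathbf h',\quad\mathbf G+\mathbf h+\mathbf h'.$$
These vectors are determined within distance $r/4$ of $B\cup B'$ and involve only types with at most $j$ vertices. Their $\ell^1$ norms are at most twice the number of points within distance $\eta$ of the blocks.

For $|\varphi|\le1$, exchanging copies gives
$$\mathbb E[\Delta\mathbf 1_{\mathcal E}\varphi(\mathbf G)]=\mathbb E\bigl[F_{BB'}\mathbf 1_{\mathcal E}\{\varphi(\mathbf G+\mathbf h+\mathbf h')-\varphi(\mathbf G+\mathbf h)-\varphi(\mathbf G+\mathbf h')+\varphi(\mathbf G)\}\bigr].$$
The braces telescope into $\|\mathbf h\|_1\|\mathbf h'\|_1$ second differences of translates of $\varphi$. Condition on both copies within distance $r/4$ of $B\cup B'$ and apply Lemma S1.1. Since $e^{Cj^2}=N^{o(1)}$, the expectation has modulus at most $N^{-1+o(1)}$.

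There are $N^{1+o(1)}$ near pairs, so $\|\mathbb E[F''\mid\mathbf G]\|_{L^1}\le N^{o(1)}$. As above, $\|F''\|_{L^4}\le N^{1/2+o(1)}$. The interpolation inequality $\|\cdot\|_{L^2}\le\|\cdot\|_{L^1}^{1/3}\|\cdot\|_{L^4}^{2/3}$ now gives $\|\mathbb E[F''\mid\mathbf G]\|_{L^2}\le N^{1/3+o(1)}$. ∎

**Proposition S2.3 (Homogeneous reduction).** *Let $P$ be the law of $\mathbf G$ on $\Lambda_n$. There is a disjoint union of independent constant-field graphs, with law $Q$, such that $P$ and $Q$ are mutually contiguous. If $n\delta^2\to0$, then $\mathrm{TV}(P,Q)\to0$. The law $Q$ depends on the field only through $f$ in Case A, and does not depend on it in Case B.*

*Proof.* **The union.** Let $R=\lfloor n^{1/(10d^2)}\rfloor$ and $N=(LR)^d$. The integers $R^d$ and $(R+1)^d$ are coprime, and the integer $n/(2L^d)$ exceeds their product. We can therefore write
$$n=\sum_{j=1}^J2N_j,\qquad N_j\in\{(LR)^d,(L(R+1))^d\}.$$

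In Case B, put $t_j=0$ and $\delta_j=\delta$. In Case A, partition $\Lambda_n$ into sets of volumes $2N_j$ in increasing order of $\theta$. Let $t_j$ and $\delta_j=O(\delta)$ be the means of $\theta$ and $|\nabla\theta|^2$ on the $j$th set. The $t_j$ depend only on $f$.

The essential oscillations $\omega_j$ of $\theta$ on these sets have bounded sum. Since $f$ is Lipschitz on a connected torus, an interval of length $\omega$ within its range has probability at least $c\omega^d$. Thus $\omega_j\le C(N/n)^{1/d}$. Replacing $\theta$ by $t_j$ in the arguments of $p$ and $u$ therefore costs at most $C\sum_jN(\omega_j^2+\delta\omega_j)=o(1)$.

In both cases, Lemma S2.1 gives
$$\Psi(\theta)=\sum_j2N_j\{p(t_j)+\delta_ju(t_j)\}+w(s),\qquad\|w(s)\|_*\le Cn\delta^2+o(1).\tag{S4}$$
The remainder $w$ is analytic in $s$ and has mass zero at $s=0$. For each $j$ take two tori of volume $N_j$ with field $t_j$, all independent. Let $Q$ be the law of their union.

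**The change of measure.** Let $\bar F_j,\bar F_j'$ be the scores of the $j$th pair, and put
$$\zeta_j=\delta_j(\bar F_j+\bar F_j')+2\delta_j^2\bar F_j\bar F_j',\qquad\mathcal L=\prod_j(1+\zeta_j).$$
The $\zeta_j$ are independent and centered. Lemma S2.2 gives $\sum\mathbb E\zeta_j^2\le Cn\delta^2$ and $\sum\mathbb E\zeta_j^4\to0$, so $\max|\zeta_j|\to0$ in probability. Consequently $\mathcal L>0$ with probability tending to one, and
$$\mathbb E\mathcal L=1,\qquad\mathbb E\mathcal L^2\le e^{Cn\delta^2},\qquad\mathbb E|\mathcal L|\to1,\qquad\log\mathcal L=O_p(1).\tag{S5}$$
Let $\tilde Q$ be the signed law of the union under the weight $\mathcal L$. By (S5), both conclusions follow once we show $\|P-\tilde Q\|_1\to0$.

**Comparison of transforms.** Let $\tilde Z(s)$ be the partial Fourier transform of $\tilde Q$. By (S3), the $j$th pair contributes the factor
$$e^{2N_jp(t_j)+\mathrm{negl}}(1+2x_j+2x_j^2),\qquad x_j=\delta_jN_ju(t_j)+\mathrm{negl}.$$
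Now $1+2x+2x^2=e^{2x+O(\|x\|^3)}$, and $\sum\|x_j\|^3\le CnN^2\delta^3+o(1)\to0$. With (S4), this gives
$$\tilde Z(s)=Z(\theta;s)e^{-w(s)+o(1)},\qquad|s|\le r_0.$$

For real $|s|\le r_0/2$, (S2) yields $\|\tilde Z-Z\|\le Ce^{-cn|s|^2}$. This difference also tends to zero uniformly. Indeed, $\|w(s)-w(0)\|\le C|s|$ and $|s|\,\|Z\|=O(n^{-1/2})$, so it suffices to consider $vZ$ with $v=e^{-w(0)}-1$. Since $v$ has mass zero,
$$vZ=\sum_{\mathbf m}v(\mathbf m)([\mathbf m]-1)Z.$$
For each fixed $\mathbf m$, Lemma S1.1 gives $\|([\mathbf m]-1)Z\|\to0$ uniformly in real $s$. The bound $\|v\|_*\le C$ controls the tail of the sum.

For the remaining $s\in[-\pi,\pi]^M$, (S2) gives $\|Z\|\le e^{-cn}$ and $\|\tilde Z\|\le\prod_j(e^{-cN}+\mathbb E|\zeta_j|)\le2^{-J}$. Altogether,
$$\int_{[-\pi,\pi]^M}\|\tilde Z-Z\|\,ds=o(n^{-M/2}).$$

**Inversion.** Fix the $M$ small-component counts. By Fourier inversion, the corresponding slices of $P$ and $\tilde Q$ differ by $o(n^{-M/2})$ in $\ell^1$, uniformly in those counts.

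Under $P$ each small count has variance $O(n)$, being a sum of finitely dependent block variables. For any $\epsilon>0$, a set of $O(n^{M/2})$ slices therefore carries $P$-mass at least $1-\epsilon$. The measures differ by $o(1)$ on this set. Since $\|\tilde Q\|_1\le1+o(1)$, each has mass at most $\epsilon+o(1)$ in absolute value outside it. ∎

**Proof of Theorems 1(i) and 2(i).** Apply the proposition to $\theta_n$ and $\theta_n'$ in Case A, and to $b_n\phi_m$ and $0$ in Case B. Each pair shares the same $Q$. For the last assertion of Theorem 2(i), the $\chi^2$ divergence between the laws of the latent samples is $(1+b_n^2)^n-1\to0$. ∎

## S3. The determinantal statistic

Form a $15\times9$ matrix with rows indexed by the pairs $1\le i<j\le6$. Among its first six entries, row $ij$ has $g_i-g_{ij}$ in column $i$, $g_j-g_{ij}$ in column $j$, and zeros elsewhere. Its last three entries are $1$, $g_i+g_j$ and $g_ig_j$. Every $9\times9$ minor is a homogeneous polynomial of degree nine in the $g$'s, and through them a function of $(u;t)$.

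**Lemma S3.1 (An exact restriction with first-order power).** *There is a minor $D$, chosen independently of $\lambda$, such that $D(u;0)=0$ for all $u\in[0,1]^6$, while $\dot D(u)=\partial_tD(u;0)$ is not identically zero.*

*Proof.* **Vanishing.** Let $F(s)=\int_0^1e^{-sv}h_t(v)\,dv$, and put $F_i=F(\lambda u_i)$ and $F_{ij}=F(\lambda u_i+\lambda u_j)$. Then $g_i=1-F_i$ and $g_i-g_{ij}=F_j-F_{ij}$. Column operations replace the last three columns by $1$, $F_i+F_j$ and $F_iF_j$.

For positive marks put $x_i=e^{-\lambda u_i}$ and $y_i=1/(\lambda u_i)$. At $t=0$,
$$F_i=(1-x_i)y_i,\qquad F_{ij}=(1-x_ix_j)\frac{y_iy_j}{y_i+y_j}.$$
Substitution shows that
$$\mathcal R_{ij}:=y_i(F_j-F_{ij})+y_j(F_i-F_{ij})-F_iF_j=0.$$
This is (1). It is a linear relation among the columns, so all minors vanish at $t=0$.

**The derivative.** We have $\partial_tF=\sqrt3(2\dot F-F)$ at $t=0$, where $\dot F(s)=\{F(s)-e^{-s}\}/s$. The minors are homogeneous in the $F$'s and vanish at $t=0$, so the term $-F$ contributes nothing.

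Replace the last column by $\mathcal R$, holding the $y_i$ fixed. Up to a nonzero constant, the derivative of each minor is the same minor with last column the derivative of $\mathcal R$ in the direction $\dot F$, namely
$$\dot{\mathcal R}_{ij}=y_iy_j(x_iF_j+x_jF_i-x_ix_j-F_{ij}).$$
Multiplying row $ij$ by $y_i+y_j$ makes all entries polynomials in $(x,y)$. The twelve functions $u_i,e^{-\lambda u_i}$ are algebraically independent. It therefore suffices to find one point $(x,y)\in\mathbb R^{12}$ at which this polynomial matrix has rank nine.

**A point of full rank.** Take every $x_i=\frac12$, and let the $y_i$ be $\pm1,\pm2,\pm3$. For distinct values $y,y'$ write $\sigma=y+y'$ and $p=yy'$. After rescaling columns, a linear relation among them reads
$$z(y)(y'^2-p/2)+z(y')(y^2-p/2)+c_1\sigma+c_2\sigma^2+c_3(p\sigma^2-p\sigma-3p^2)=0.$$
Taking $y'=-y$ gives $z(y)+z(-y)=2c_3y^2$. Averaging the equations for $(y,y')$ and $(-y,-y')$ then gives $\sigma^2(c_2+c_3p/2)=0$. The pairs $(1,2)$ and $(1,3)$ force $c_2=c_3=0$.

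Thus $z(y)=y\,\zeta(|y|)$ for some $\zeta$. For $|y|\ne|y'|$, adding the equations for $(y,y')$ and $(y,-y')$ gives
$$y'^2\{2\zeta(|y|)-\zeta(|y'|)\}+2c_1=0.$$
Varying $y$ shows that $\zeta$ is constant. Varying $y'$ then gives $\zeta=c_1=0$. ∎

**Anchors and probes.** For $\beta\in(0,1)$, call the last $n_2=\lfloor\beta n\rfloor$ nodes *probes* and the others *anchors*. Let $\mathcal F$ be generated by the anchors' positions, marks and mutual edges.

To a monomial $\mu$ of degree $j$ in the $g$'s, associate a rooted graph $H_\mu$. Its root is joined to six hubs. Each factor $g_i$ adds a vertex joined to hub $i$, and each factor $g_{ij}$ adds a vertex joined to hubs $i$ and $j$. Let $\mathrm{vol}_\mu>0$ be the Lebesgue measure of the placements of $H_\mu$ in $\mathbb R^d$ with the root at the origin and all edges of length at most one.

Let $N_\mu(o)$ count the injective homomorphisms of $H_\mu$ that send the root to the anchor $o$ and all other vertices to probes. For a homogeneous polynomial $\mathcal P=\sum c_\mu\mu$ of degree $j$ and an $\mathcal F$-measurable set $S$ of anchors, define
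$$T_{\mathcal P}(S)=\sum_{o\in S}\sum_\mu\frac{c_\mu N_\mu(o)}{\mathrm{vol}_\mu}.$$
For any polynomial $\mathcal P$, put
$$\Gamma_{\mathcal P}(w,t)=\int_{[0,1]^6}\mathcal P(u;t)\prod_{i=1}^6q(w,u_i)h_t(u_i)\,du.$$

**Lemma S3.2 (Moments under arbitrary selection).** *Let $\eta\le\bar\eta<n^{1/d}/8$ and $\kappa_n=(n_2)_{j+6}(\eta^d/n)^{j+6}$, where $(\cdot)_{j+6}$ is a falling factorial. Then*
$$\mathbb E[T_{\mathcal P}(S)\mid\mathcal F]=\kappa_n\sum_{o\in S}\{\Gamma_{\mathcal P}(V_o,\theta(X_o))+O(\|\nabla\theta\|_\infty)\},\qquad\mathbb E\operatorname{Var}(T_{\mathcal P}(S)\mid\mathcal F)\le C_{\mathcal P}n,$$
*where $C_{\mathcal P}$ depends only on $(\mathcal P,d,\bar\eta)$. Also, any count of a fixed connected graph with deterministic restrictions on labels has variance $O(n)$, uniformly in $\theta$.*

*Proof.* Every copy of $H_\mu$ lies within $2\eta$ of its root, so it does not wind around the torus. Replacing $\theta$ by $\theta(X_o)$ in its probability causes the stated error. The position and mark integrals then separate, giving $\eta^{d(j+6)}\mathrm{vol}_\mu$ and $\Gamma_\mu$.

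Given $\mathcal F$, two copies with no common probe are independent. Two copies that share a vertex have a connected union. A connected graph on $v$ vertices has at most $n(2\bar\eta)^{d(v-1)}$ copies in expectation, by integration along a spanning tree. Bounding each covariance by the joint expectation and summing over the finitely many overlap patterns proves both variance claims. ∎

## S4. Graph balls above the threshold

**Lemma S4.1 (Volume growth).** *Consider the Poisson model on $\mathbb R^d$, $d\ge2$, with uniform marks and intensity strictly above critical. There are $c_*,C>0$ such that, for all large $R$, the following has probability at least $c_*$: some vertex in $B(0,C)$ has at least $c_*R^d$ vertices within graph distance $R$.*

*Proof.* **Constants.** The points with marks at least $v_0$ have marks stochastically larger than uniform. For small $v_0>0$ they are therefore still strictly supercritical, and we keep only these. Two points within distance $\eta$ are then adjacent with probability bounded below.

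Write their intensity as $\rho_0+C_0\delta$, where intensity $\rho_0$ percolates, $0<\delta\le\rho_0$, and $C_0=C_0(d)$ is specified below. Fix $\epsilon>0$ with $(3\epsilon)^{\delta/\rho_0}+\epsilon\le\frac14$.

There is $\ell$ such that, at intensity $\rho_0$, for all large $L$ and $\frac34L\le|x-x'|\le\frac54L$,
$$\mathbb P\{\text{a path in }B(x,2L)\text{ joins }B(x,\ell)\text{ to }B(x',L/8)\}\ge1-\epsilon.\tag{S6}$$
Indeed, an infinite path from $B(x,\ell)$ first leaves $B(x,|x-x'|)$ inside one of $C_1(d)$ rotated copies of $B(x',L/8)$. By rotation invariance and the Harris–FKG inequality, the failure probability in (S6) is at most
$$\mathbb P\{B(x,\ell)\text{ meets no infinite component}\}^{1/C_1}.$$
By ergodicity this is small for large $\ell$.

A *seed at $x$* is a connected set of at most $k_1$ vertices in $B(x,\ell+\eta)$, such that each point of $B(x,\ell)$ is within $\eta$ of at least $k_0$ of them. Choose $k_0$ so that, with probability at least $1-\epsilon$, all points of an independent intensity-$\rho_0$ process in $B(x,\ell)$ are adjacent to a given seed.

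For large $k_1$, an independent process of intensity $\delta$ contains a seed at any given vertex, adjacent to that vertex, with probability at least some $p_0>0$. Finally take $L$ large, and choose $M_0$ so that a ball of radius $4L$ contains at most $M_0$ points at intensity $\rho_0$ with probability at least $1-\epsilon$.

**Exploration.** For each edge $e$ of $L\mathbb Z^d$, let $U_e$ be the ball of radius $4L$ about its midpoint. Give $e$ two private Poisson layers of intensity $\delta$ in $U_e$, and reserve one more layer for the start. The balls have overlap bounded in terms of $d$. For suitable $C_0(d)$, these layers and a base process of intensity $\rho_0$ can therefore be realized as independent parts of the model.

We grow a connected set $\mathcal C$. With positive probability the reserved layer contains a seed at the origin, and this is the initial $\mathcal C$. A lattice site is *reached* when $\mathcal C$ contains a seed at a point within $L/4$ of it.

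Between steps, reveal and discard the base points outside $\mathcal C$ that are adjacent to it. By the marking theorem, the remaining base points form a Poisson process $\Pi$ of intensity $\rho_0(1-g)$. Here $g$ is the probability that a given marked point is adjacent to $\mathcal C$.

**One step.** Consider an edge $e$ from a reached site, with its seed at $x$, to a site $x'$. Add to $\mathcal C$ the points of the first private layer that are adjacent to it. Then add $M_0$ generations of their neighbors in $\Pi\cap U_e$.

Given $\Pi$ and its edges, consider the added private points that start a path of at most $M_0$ steps through $\Pi\cap U_e$ to $B(x',L/8)$. Their number is Poisson with mean $\delta\Xi$, where $\Xi$ does not depend on $\delta$.

If the private layer had intensity $\rho_0$, its points adjacent to $\mathcal C$ would, together with $\Pi$, form an unconditioned intensity-$\rho_0$ process in $U_e$. With probability at least $1-3\epsilon$, there would be a path as in (S6), with at most $M_0$ vertices, whose first vertex is adjacent to $\mathcal C$. Its last vertex adjacent to $\mathcal C$ would be one of the points just counted. Thus $\mathbb Ee^{-\rho_0\Xi}\le3\epsilon$, and Jensen's inequality gives
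$$\mathbb Ee^{-\delta\Xi}\le(3\epsilon)^{\delta/\rho_0}.$$

Once $\mathcal C$ meets $B(x',L/8)$, it crosses the annulus of radii $L/8$ and $L/4$ about $x'$. It then has at least $cL/(\ell+\eta)$ vertices in that annulus at mutual distances above $2(\ell+\eta)$. The second private layer attaches a seed to each of them independently with probability at least $p_0$. For large $L$ one attempt succeeds with probability at least $1-\epsilon$, and we add that seed. Whatever the past, the step reaches $x'$ with probability at least $\frac34$.

**Linear distances.** Color the lattice edges with $C_2(d)$ colors so that balls $U_e$ of the same color are more than $\eta$ apart. Cycle through the colors in rounds. In each round, process the unprocessed edges of the current color that have a previously reached endpoint. Vertices added along different edges in one round are not adjacent. Each round therefore increases the graph radius of $\mathcal C$ by at most $M_0+k_1+1$.

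By the conditional success bound, we can couple the exploration with Bernoulli bond percolation of parameter $\frac34$ so that every processed open edge succeeds. Every site at open-path distance at most $j$ from the origin is then reached within $C_2j$ rounds.

In supercritical percolation on $\mathbb Z^d$, $\mathbb P(0\leftrightarrow z)$ is bounded below. By Antal and Pisztora (1996, Theorem 1.1), for some $C$ the probability that $0\leftrightarrow z$ at open-path distance above $C|z|$ decays exponentially in $|z|$. The number of sites within open-path distance $j$ thus has mean at least $cj^d$, and it is at most $(2j+1)^d$. It exceeds $cj^d/2$ with probability bounded below. Distinct reached sites have disjoint seeds, which proves the lemma. ∎

For $r>0$ let $R=\lfloor rn^{1/d}\rfloor$, and let $S_{j,r}$ be the ball of radius $2R$ about anchor $j$ in the anchor graph. Call it *full* if it has at least $c_*R^d$ vertices.

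**Corollary S4.2 (Localization).** *Let $\eta>\eta_c(0)$. For sufficiently small $\beta$ there is $c_*>0$ with the following property. Given $m$, $\tau\in(0,\frac12)$ and $\epsilon>0$, there are a rational $r$ and an integer $J$ such that, under $\mathsf P_{b\phi_m}$ for all $b\ge0$ and large $n$, with probability at least $1-\epsilon$ one of $S_{1,r},\dots,S_{J,r}$ is full and lies in $\{\tau\le\phi_m\le2\tau\}$.*

*Proof.* In this region the marks dominate uniform marks. For small $\beta$, outside an event of probability $o(1)$, the anchor graph there contains a copy of a fixed supercritical Poisson model restricted to the region.

For small $r$, the region contains arbitrarily many disjoint Euclidean balls of radius $4\eta R$. Apply Lemma S4.1 independently at their centers. With probability at least $1-\epsilon/2$, it produces a set of at least $c_*R^d$ anchors whose graph diameter is at most $2R$. The $2R$-ball about any of these anchors is full and stays in the region. By exchangeability of labels, one of the first $J$ anchors belongs to the set with probability at least $1-(1-c_*r^d/2)^J$. ∎

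## S5. Proofs of the positive results

**The test and its size.** List as $T_1,T_2,\dots$ the countably many statistics $T_{\mathcal P}(S)$ in which:

- $\beta$ is rational;
- $\mathcal P$ is $D^2$, or $D$ times a monomial in $g_1,\dots,g_6$;
- $S$ is the set of all anchors, or a ball $S_{j,r}$ with $r$ rational (empty if node $j$ is not an anchor).

Let $C_l$ be the constant of Lemma S3.2 for $T_l$. Reject if $T_l^2>2^lC_ln/\alpha$ for some $l\le n$. Under $\mathsf P_0$, Lemmas S3.1 and S3.2 give $\mathbb E[T_l\mid\mathcal F]=0$ exactly, so $\mathbb ET_l^2\le C_ln$. By Chebyshev's inequality the size is at most $\alpha$.

**Power in Theorem 2(ii).** Take $\beta=\frac12$, $\mathcal P=D^2$ and $S$ the set of all anchors. The statistic has variance $O(n)$ and mean $(n-n_2)\kappa_n\Theta_n(b)$, where $\Theta_n$ is a polynomial of bounded degree. This polynomial vanishes at zero, and it is even by a half-period translation. Its coefficients converge to those of
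$$\Theta(b)=\mathbb E_{b\phi_m}\Gamma_{D^2}(V_1,b\phi_m(X_1)).$$

By Lemma S3.1, $\Gamma_{D^2}(w,t)>0$ for all $w>0$ and all but finitely many $t\in I$. Hence $\Theta(b)>0$ for $0<b\le1/\sqrt6$. Also
$$\lim_{b\to0}\frac{\Theta(b)}{b^2}=\iint\dot D(u)^2\prod_iq(w,u_i)\,du\,dw>0.$$
The polynomials $\Theta_n(b)/b^2$ thus converge uniformly to a positive function on $[0,1/\sqrt6]$. The mean is at least $cnb_n^2$, which dominates $\sqrt n$ when $n^{1/4}b_n\to\infty$. ∎

**Proof of Theorem 2(iii).** At $t=0$, each $g_i$ is a strictly increasing function of $u_i$. By Stone–Weierstrass there is a polynomial $\mathcal M(g_1,\dots,g_6)$ that is, at $t=0$, arbitrarily close to $\dot D$ uniformly on $[0,1]^6$. Since $cwu\le q(w,u)\le\lambda wu$, a sufficiently close approximation gives
$$\partial_t\Gamma_{D\mathcal M}(w,0)=\int\dot D\,\mathcal M\prod_iq(w,u_i)\,du\ge cw^6\qquad\text{for all }w.$$
The function $\Gamma_{D\mathcal M}(w,t)/w^6$ is a polynomial in $t$ with uniformly bounded coefficients and no constant term. Hence, for some $t_0\in(0,\frac12)$,
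$$\Gamma_{D\mathcal M}(w,t)\ge c\,t\,w^6,\qquad0\le t\le t_0.$$

Apply Corollary S4.2 with rational $\beta$ and $\tau=t_0$. On the resulting full ball $S$, we have $\tau b_n\le\theta\le t_0$. For each fixed $v>0$, with probability tending to one at most $2vn$ nodes have marks below $v$. Taking $v$ small shows that $\sum_{o\in S}V_o^6\ge cn$.

Expand $\mathcal M$ into monomials. By Lemma S3.2, a linear combination of finitely many listed statistics on $S$, with bounded coefficients, has conditional mean at least
$$cnb_n-O(n^{1-1/d}b_n).$$
Each statistic differs from its conditional mean by $O_p(\sqrt n)$, and only $J$ balls are involved. If $\sqrt n\,b_n\to\infty$, the power therefore has lower limit at least $1-\epsilon$. Since $\epsilon$ is arbitrary, it tends to one. ∎

**Proof of Theorem 1(ii).** Put $g(w)=\int q(w,v)\,dv$ and $A(w)=\int q(w,v)a(v)\,dv$. Then $A(w)>0$ for $w>0$, being the covariance of two strictly increasing functions.

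Averaging $\phi_m$ over a ball of radius $\eta$ multiplies it by a number $\iota(k(m))$. The function $\iota$ is smooth in $k^2$, with $\iota(k)=1-\eta^2k^2/(2d+4)+O(k^4)$. The star count $S_j=\sum_i(\deg i)_j$ has variance $O(n)$ and mean
$$n(n-1)_j\bigl(|B(0,\eta)|/n\bigr)^j\,\mu_j\bigl(\iota(k(m))\bigr),\qquad\mu_j(z)=\mathbb E\{g(V_1)+z\,b\phi_m(X_1)A(V_1)\}^j.$$
The function $\mu_j$ depends on neither $m$ nor $n$.

At $z=1$ the expression in braces is nonnegative. It attains its maximum only at the support point $V_1=1$, $\phi_m=\sqrt2$, where $b\phi_mA>0$. The integral for $\mu_j'(1)$ concentrates at that point as $j\to\infty$, so $\mu_j'(1)>0$ for some fixed $j$.

For this $j$, the two means of $S_j/\sqrt n$ differ by order $\Delta_n$, and the variances are bounded. If $\Delta_n\to\infty$, Chebyshev's inequality separates the laws. If the total variation distance tended to zero along a subsequence, the bounded variances would force the difference of the means to zero along it. This proves the second claim. ∎

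**Proof of Theorem 1(iii).** Take $\beta$ and $c_*$ from Corollary S4.2, and put $\Gamma_o=\Gamma_{D^2}(V_o,\theta(X_o))$. This variable is almost surely positive, and its law does not depend on the frequency. Choose $\gamma>0$ with
$$(4\eta)^d\,\mathbb P(\Gamma_o\le4\gamma)<c_*/4.$$
Next choose $\tau$ so small that $\Gamma_{D^2}(w,t)\le\gamma$ for $0\le t\le2\tau b$. Given $\epsilon$, take $r$ and $J$ from the corollary. Under frequency $m$, with probability at least $1-\epsilon$, one of the $J$ balls is full and has average $\Gamma_o$ at most $\gamma$.

Now consider frequency $m'$. Each ball lies in a cube of side $4\eta R$ about its center. By the Riemann–Lebesgue lemma, the distribution of $\phi_{m'}$ on such a cube approaches its global distribution as $|m'|\to\infty$, uniformly in the center. For large $|m'|$, with probability tending to one, each of the $J$ cubes therefore contains fewer than $c_*R^d/2$ anchors with $\Gamma_o\le4\gamma$. Every full ball among the $J$ then has average at least $2\gamma$.

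By Lemma S3.2, $T_{D^2}(S)/(\kappa_n|S|)$ estimates the average over a full ball with error $o_p(1)$. Decide for $m$ when one of these estimates is below $3\gamma/2$. The two error probabilities sum to at most $\epsilon+o(1)$. ∎
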